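# Fully Coherent Quantum Graph Neural Networks at Every Level of the Weisfeiler–Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weisfeiler–Leman (WL) tests grade graph neural networks by the graphs they can separate. Raj et al. recently constructed a quantum graph neural network that matches the set-based $j$-WL test for $2\le j\le4$. Their construction is hybrid: between quantum layers, a classical encoder reads the exact amplitudes and transforms them nonlinearly. Here we remove the encoder. For every $j\ge2$ and $L\ge0$, one permutation-equivariant Hamiltonian evolution of $j+L$ node particles, followed by one expectation value, matches $L$ rounds of $j$-WL exactly at generic parameters. This holds for the set-based test, the standard tuple-based test and its local variant. For fixed $j$ and $L$, explicit random parameters give a constant output gap in polynomial time. The particle number is optimal for the set- and tuple-based tests with $j\ge3$: no equivariant particle circuit with fewer than $j+L$ particles matches $L$ rounds, whatever its depth or embedding dimension. In particular, the earlier circuit loses its guarantee when its encoder is deleted. We also reduce the number of rounds sufficient for the stable set-based test from $2\binom Nj$ to $2\binom N{j-1}$ on $N$ nodes.

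---

A message-passing network alternates a sum over neighbours with a nonlinear update. Its ability to separate graphs is measured by the Weisfeiler–Leman hierarchy [1–3]. Raj et al. [4] brought this measure to quantum graph neural networks (QGNNs) in which a few particles occupy the nodes of the input graph. Their Theorem 2 states that, for $2\le j\le4$, a $j$-particle network with generic parameters and $2\binom Nj$ layers matches stable set-based $j$-WL. The sum is performed by a unitary, but the update is a classical function of exact amplitudes. On a device, each layer would require the state to be learned and prepared again, and the theorem does not bound the precision needed.

Other results approach the question from two sides. A quantum circuit can imitate a classical network by storing its intermediate values in qubits. Mernyei et al. do this for ordinary message passing, with a feature register at every node [5]. Polynomial-size symmetric quantum circuits can compute every property definable in fixed-point logic with counting [6, 7]. These constructions leave the few-particle setting. Within that setting, spectra of multi-particle walks have WL upper bounds [8], and such walks separate particular Cai–Fürer–Immerman pairs [9]. We know of no earlier unitary few-particle network that matches the tests exactly.

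In this work we construct such a network for every $j$ and determine how many particles it needs. The network is a quantum walk on the tree obtained by unfolding the refinement. Its dynamics are linear, but the self-energy of a subtree depends nonlinearly on the self-energies below it, and this dependence supplies the update. The recursion is classical in localisation theory [10] and underlies the NAND-tree algorithm [11]. The link between refinement and unfolding trees is also standard [12]. Our lower bound builds on the description of operator products by homomorphism counts of bounded pathwidth [13] and on parity graphs [3, 14, 15].

Section I defines the network and states its guarantees, and Sec. II discusses their limits. Section III gives the circuit form and resource counts. The proofs are in Supplementary Notes 1–3.

## I. RESULTS

We first put three refinement tests into one notation. We then build a network for each test and state its expressivity and cost.

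### A. Refinement framework

All graphs are simple, unweighted and have node set $[N]$, with $N\ge j\ge2$. The *atomic type* of a tuple $x\in[N]^j$ records which entries are equal and which are adjacent. A *move* $(i,w)$ replaces $x_i$ by $w$, giving $x[i\to w]$. A *rule* is a row of the following table.

| Rule | Tuples $X$ | Initial colour $\tau(x)$ | Allowed moves | Tag $\kappa(i)$ |
|---|---|---|---|---|
| set | distinct entries | isomorphism type of the induced subgraph | $w$ not an entry of $x$ | $0$ |
| tuple | all | atomic type | all | $i$ |
| local | all | atomic type | $w$ adjacent to $x_i$ | $i$ |

**Definition 1 (Refinement).** For $x\in X$, put $c^0(x)=\tau(x)$ and
$$
c^{\ell+1}(x)=\Big(c^\ell(x),\ \{\!\!\{\,(\kappa(i),c^\ell(x[i\to w])):(i,w)\text{ allowed at }x\,\}\!\!\}\Big). \tag{1}
$$
Write $G\sim_LG'$ when the two graphs have the same multiset of colours $c^L$.

Under the set rule, colours depend only on the underlying subset, and Eq. (1) is the test used in [4]. The tuple rule is the standard $j$-WL test of graph learning. Its stable form has the power of $j$-variable counting logic, and at $j=2$ that of 1-WL [2, 3]. The local rule is the $\delta$-$j$-LWL test of [16], which [4] lists as outside its scope.

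**Definition 2 (Unfolding tree).** The tree $T(G)$ has a root at depth $0$, with one child for each $x\in X$. A vertex at depth $1\le d\le L$ carrying the tuple $x$ has one child for each allowed move $(i,w)$, and that child carries $x[i\to w]$. We write $h=L+1$ for the largest possible depth.

A non-root vertex is labelled by the tag of its incoming move ($0$ at depth $1$) and the initial colour of its tuple. We number the possible labels injectively by integers $\phi\in\{1,\dots,\Phi\}$, where $\Phi=(j+1)3^{\binom j2}$. The root has $\phi=0$.

### B. Coherent quantum graph neural network

Fix a rule, a number of rounds $L$ and a width $K\ge1$.

*Node registers.* There are $j+L$ particles, each with basis states $|1\rangle,\dots,|N\rangle$ and a parked state $|\bot\rangle$. At the root of $T(G)$, all particles are parked. At any other vertex, the first $j$ particles hold the current tuple. Particle $j+r$ holds the node displaced by the $r$th move, and is parked if that move has not occurred.

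*Embedding register.* At depth $d$, this register records the slots $i$ of the moves made so far and a channel word $\mathbf k=(k_0,\dots,k_d)\in\{0,\dots,K-1\}^{d+1}$. Every move can be undone from this data. Distinct pairs $s=(v,\mathbf k)$, with $v\in T(G)$, therefore give orthogonal states $|s\rangle$. Two further embedding states, with all particles parked, give a probe $|o\rangle$ and a reference $|o'\rangle$.

*Trainable evolution.* Let $s=(v,\mathbf k)$ have depth $d$. Its parent $\hat s$ is obtained by passing to the parent of $v$ and deleting $k_d$. At depth $0$, set $\hat s=o$. The Hamiltonian is
$$
H(G)=b_*|o\rangle\langle o|+\sum_s\Big[(b_{d,k_d}+\phi(v))\,|s\rangle\langle s|+\lambda_{d,k_d}\big(|s\rangle\langle\hat s|+|\hat s\rangle\langle s|\big)\Big]. \tag{2}
$$
The real parameters $\boldsymbol\theta$ are the detunings $b$, the couplings $\lambda$ and a time $t$. Each matrix element depends on the subgraph induced by at most $j+1$ nodes. No refined colour is computed in advance.

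*Readout.* Prepare $(|o\rangle+|o'\rangle)/\sqrt2$, apply $e^{-\mathrm itH(G)}$ and measure $|o\rangle\langle o'|+|o'\rangle\langle o|$. Since $H|o'\rangle=0$, the expectation is
$$
f_{\boldsymbol\theta}(G)=\operatorname{Re}\,\langle o|e^{-\mathrm itH(G)}|o\rangle. \tag{3}
$$
The feature $\Psi_x(G)$ of a tuple $x\in X$ is defined in the same way, with $|o\rangle$ replaced by the depth-one state $|x,(0,0)\rangle$ and with $\lambda_{1,0}$ switched off.

### C. Theoretical guarantees

#### 1. Expressivity guarantees

*Message passing.* At a complex energy $z$, define from the leaves upwards
$$
y_v=\phi(v)+\sum_{w\text{ child of }v}m_{d+1}(y_w),\qquad
m_d(y)=\sum_{k=0}^{K-1}\frac{\lambda_{d,k}^2}{z-b_{d,k}-y}, \tag{4}
$$
where $v$ has depth $d$. This is a sum-aggregation network with rational message functions. The resolvent of $H$ at the probe equals $1/(z-b_*-m_0(y_{\rm root}))$ (Supplementary Lemma 2). One linear evolution thus contains all $L$ nonlinear rounds and the final pooling.

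*Permutation equivariance.* Let $Q_\pi$ relabel the position of each particle by $\pi\in S_N$. Relabelling preserves labels and allowed moves, so $H(\pi\cdot G)=Q_\pi H(G)Q_\pi^\dagger$. It follows that $f_{\boldsymbol\theta}$ is invariant and $\Psi$ is equivariant. No gate ordering has to be carried along with the graph.

*Exact expressivity.* The return amplitude retains all the information in the unfolding tree.

**Theorem 1 (Coherent $j$-WL expressivity, informal).** *For each of the three rules and all $j\ge2$, $L\ge0$ and $K\ge1$, generic parameters give*
$$
f_{\boldsymbol\theta}(G)=f_{\boldsymbol\theta}(G')\iff G\sim_LG',
\qquad
\Psi_x(G)=\Psi_{x'}(G')\iff c^L(x)=c^L(x').
$$
*For the set rule, $L=2\binom N{j-1}$ suffices to match the stable test.*

Supplementary Note 1 gives the proof, which needs only $L+4$ free parameters. The round bound also improves the hybrid construction itself. The depth $2\binom Nj$ enters the proof in [4] only as a bound on stabilisation, so it can be replaced there by $2\binom N{j-1}$.

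#### 2. Scalability

*Readout with few shots.* Generic outputs can be distinct and yet too close to resolve. With more channels, we can program the message functions and make the gap constant.

**Theorem 2 (Constant output gap, informal).** *Fix a rule, $j$ and $L$. Take $n$ graphs on $N$ nodes, with targets in $[-1,1]$ that agree on $\sim_L$-equivalent graphs. Some parameters reproduce every target to within $\varepsilon$, with $K$ and $t\|H\|$ polynomial in $N$, $n$ and $1/\varepsilon$.*

*At polynomial cost, there is also a graph-independent distribution on parameters under which each pair $G\not\sim_LG'$ satisfies $|f_{\boldsymbol\theta}(G)-f_{\boldsymbol\theta}(G')|\ge2-2\varepsilon$ with probability at least $(1-\varepsilon)/2$.*

The measurement outcomes lie in $\{-1,0,1\}$. For targets $\pm1$, a single shot therefore returns the target with probability at least $1-\varepsilon$. Supplementary Note 2 gives explicit parameters.

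*Optimal particle number.* Our network uses $L$ more particles than the hybrid one. We show that they are necessary in a model that allows arbitrary depth and an arbitrary embedding register.

**Definition 3 (Equivariant $p$-particle circuit).** The state space is $(\mathbb C^{N+1})^{\otimes p}\otimes\mathcal E$, with $\mathcal E$ of any finite dimension. The *elementary operators* are:

- the injections $J_r=\sum_{v\in[N]}|v\rangle\langle\bot|$ on particle $r$, and their adjoints;
- swaps of two particles;
- the projectors $\Delta_{rs}$ and $A_{rs}$ onto particles $r,s$ occupying equal nodes and adjacent nodes, respectively.

An operator is *admissible* if it is a noncommutative polynomial in these. Its coefficients are operators on $\mathcal E$ that may depend on $N$ but not on $G$. A circuit starts from a normalised state $Q|\bot^p\rangle|e\rangle$, applies gates $e^{\mathrm iP_1},\dots,e^{\mathrm iP_m}$ and outputs the expectation of $O$. Here $e\in\mathcal E$ is fixed, the operators $Q,P_a,O$ are admissible, and $P_a,O$ are Hermitian.

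Our network is such a circuit with $p=j+L$. The Johnson-mixing circuit of [4], without its intermediate encoders, is one with $p=j$ (Methods M1).

**Theorem 3 (Particle threshold).** *Put $p_*=j+L$ for $j\ge3$ and $p_*=L+1$ for $j=2$. For all sufficiently large $N$, there are two $N$-node graphs, separated by $L$ rounds of both the set rule and the tuple rule, such that:*

1. *every equivariant $p$-particle circuit with $p<p_*$ has the same output on both;*
2. *if $2p<p_*$, the final states $\sum_x|x\rangle\otimes\psi_x$ have the same multiset of rows $\psi_x\in\mathcal E$ on both.*

For $j\ge3$, Theorems 1 and 3 show that matching $L$ rounds takes exactly $j+L$ particles. Part 2 covers exact tomography of the final state followed by any symmetric pooling of its rows. Taking $L=j+2$ shows that the intermediate encoders of [4] cannot be replaced by a final classical head of this kind.

The obstruction does not depend on how the nodes are encoded.

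**Corollary 1 (Polynomial state spaces).** *Fix integers $c,r\ge1$ and $j\ge2$. For all sufficiently large $N$, there are two $N$-node graphs, separated by the set and tuple rules, with the following property.*

*Let $S_N$ act unitarily on a space of dimension at most $N^c$. Suppose that the initial density matrix, gate generators and observable of a circuit on this space are equivariant polynomials of degree at most $r$ in the adjacency entries. Then the circuit has the same output on both graphs, at any depth.*

At $j=2$, this says that no such family of circuits attains the full power of 1-WL. Both results are proved in Supplementary Note 3.

## II. DISCUSSION

The expressivity theorem of [4] extends to every order and to the standard hierarchy, with no classical step between preparation and measurement. The price is one particle per round, and Theorem 3 shows that this price is unavoidable in the particle model. For a fixed number of rounds, the state space and the evolution time remain polynomial in $N$.

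The results have limits. The time bound of Theorem 2 is exponential in $L$, so it gives no efficient constant-gap readout for the stable test. At $j=2$, our upper and lower particle counts differ by one. The lower bounds concern graphs that are large compared with $j$ and $L$. They do not cover gates addressing individual nodes, such as the ordered Givens layers that also appear in [4]. We claim no speed-up over classical refinement and report no results on training.

## III. METHODS

### M1: Particle-circuit form

The projector onto particle $r$ being parked is $J_r^\dagger J_r/N$. Together with $\Delta_{rs}$ and $A_{rs}$, these projectors generate every diagonal function of the atomic type of the placed particles. In particular, the projector $\Pi$ onto the first $j$ particles forming a tuple of $X$ is admissible. So is the diagonal part of Eq. (2).

The hop from $o$ to depth $0$ acts only on $\mathcal E$. The hop to depth $1$ applies $\Pi J_1\cdots J_j$ and appends a channel. A hop from depth $d\ge1$ through slot $i$ has four steps:

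1. Swap particles $i$ and $j+d$.
2. Apply $J_i$.
3. Project onto the allowed moves.
4. Append $i$ and a channel to the embedding record.

The adjoints of these hops return each tree state to its parent. The states of Sec. I B therefore span an invariant subspace of an admissible Hermitian operator, which acts there as Eq. (2).

For the circuit of [4], identify a subset with the normalised sum of its orderings, and take $\Pi$ from the set rule. The uniform state is proportional to $\Pi J_1\cdots J_j|\bot^j\rangle$. The Johnson adjacency matrix $A_J$ is the restriction of $\Pi(\sum_rJ_rJ_r^\dagger-jI)\Pi$. Compound layers act on $\mathcal E$, and loaders controlled by the induced subgraph have admissible generators.

### M2: Resource estimates

In a unary encoding, the node registers use $(j+L)(N+1)$ qubits at fixed Hamming weight. A binary encoding uses $(j+L)\lceil\log_2(N+1)\rceil$ qubits. The embedding register adds $O((L+1)\log(jK))$ qubits.

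Each row of $H$ has at most $N^jK+2$ nonzero entries. For fixed $j$, sparse Hamiltonian simulation [17] implements the evolution to error $\varepsilon$ with a number of gates polynomial in $N$, $K$, $L$, $t\|H\|$ and $\log(1/\varepsilon)$. Theorem 1 allows $K=1$ and all parameters in $[0,1]$. Its circuit therefore has polynomial size even for the stable test.

---

# Supplementary Information

## Supplementary Note 1: Proof of coherent expressivity (Theorem 1)

We first relate colours to trees and trees to the resolvent. We then bound the number of rounds and prove the formal theorem. Tree isomorphisms preserve roots and labels throughout.

Let $T_\ell(x)$ be the unfolding of $x$ through $\ell$ moves, with root label $(0,\tau(x))$.

**Supplementary Lemma 1 (Colours and trees).** *For tuples in the same or different graphs, $c^\ell(x)=c^\ell(x')$ if and only if $T_\ell(x)\cong T_\ell(x')$. Consequently, $G\sim_LG'$ if and only if $T(G)\cong T(G')$.*

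*Proof.* The case $\ell=0$ is immediate. The colour $c^{\ell+1}(x)$ determines $\tau(x)$ and the multiset of tags and colours of the children. By induction, it determines $T_{\ell+1}(x)$. Conversely, this tree determines that multiset. It also determines its truncation $T_\ell(x)$, and hence $c^\ell(x)$. Finally, the branches at the root of $T(G)$ are the trees $T_L(x)$. ∎

Let $H'$ be $H$ with the rows and columns of $o,o'$ deleted. Put $u=\sum_k\lambda_{0,k}|{\rm root},k\rangle$. For $s=(v,\mathbf k)$ at depth $d$, write $\lambda_s=\lambda_{d,k_d}$ and define the *pivot* $D_s=z-b_{d,k_d}-y_v$.

**Supplementary Lemma 2 (Self-energy recursion).** *Suppose that no pivot in Eq. (4) vanishes. Let $D=\operatorname{diag}(D_s)$ and $Z=\sum_{s:\,d\ge1}(\lambda_s/D_s)|\hat s\rangle\langle s|$. Then*
$$
z-H'=(I-Z)D(I-Z)^\top,\qquad u^\top(z-H')^{-1}u=m_0(y_{\rm root}). \tag{S1}
$$
*If $\operatorname{Im}z>0$, no pivot vanishes, and*
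$$
\langle o|(z-H)^{-1}|o\rangle=\frac1{z-b_*-m_0(y_{\rm root})}. \tag{S2}
$$

*Proof.* The terms $-ZD-DZ^\top$ give the off-diagonal entries $-\lambda_s$. Each column of $Z$ has at most one nonzero entry, so $ZDZ^\top$ is diagonal. The diagonal entry of the product at $s$ is
$$
D_s+\sum_{s':\,\hat s'=s}\frac{\lambda_{s'}^2}{D_{s'}}=z-b_{d,k_d}-\phi(v),
$$
by Eq. (4). This proves the factorisation. Since $Z^{h+1}=0$ and $Zu=0$, we have $(I-Z)^{-1}u=u$. Hence $u^\top(z-H')^{-1}u=u^\top D^{-1}u=m_0(y_{\rm root})$.

For $\operatorname{Im}z>0$, induction from the leaves gives $\operatorname{Im}y_v\le0$ and $\operatorname{Im}D_s>0$. Equation (S2) is the Schur complement formula at $o$. ∎

The next proof tracks the dimension of a linear space, as in the iteration bounds of [18].

**Supplementary Lemma 3 (Stabilisation).** *The set rule, run jointly on two $N$-node graphs, is stable after $2\binom N{j-1}$ rounds.*

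*Proof.* Let $\mathcal A_\ell$ be the algebra of real functions on the $j$-subsets of the two graphs that are constant on each class of $c^\ell$. Let $B$ be the inclusion matrix of $(j-1)$-subsets against $j$-subsets, with one block per graph. It has $R=2\binom N{j-1}$ rows and satisfies $B^\top B=A_J+jI$.

Applying $A_J$ to the indicator of a colour class counts neighbours of that colour. Thus $\mathcal A_{\ell+1}$ is generated, under pointwise operations, by $\mathcal A_\ell$ and $B^\top B\mathcal A_\ell$.

The nested spaces $B\mathcal A_0\subseteq\dots\subseteq B\mathcal A_R$ have dimensions between $1$ and $R$. So $B\mathcal A_\ell=B\mathcal A_{\ell+1}$ for some $\ell<R$. Then
$$
B^\top B\mathcal A_{\ell+1}=B^\top B\mathcal A_\ell\subseteq\mathcal A_{\ell+1},
$$
and the partition is stable from round $\ell+1$. ∎

**Theorem 1 (formal).** *Fix a rule, $j\ge2$, $L\ge0$ and $K\ge1$. Let $G,G'$ range over graphs on $N\ge j$ nodes.*

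*(i) At all parameters, $G\sim_LG'$ implies $f_{\boldsymbol\theta}(G)=f_{\boldsymbol\theta}(G')$, and $c^L(x)=c^L(x')$ implies $\Psi_x(G)=\Psi_{x'}(G')$.*

*(ii) Both converses hold outside a closed set of parameters of measure zero. Outside a single set of measure zero, they hold for all $N$ at once. This remains true when $K=1$ and all couplings are fixed to $1$.*

*(iii) The colours $c^L$ induce the stable partition when $L\ge2\binom N{j-1}$ for the set rule, and when $L\ge2N^j$ for the other rules.*

*Proof.* For (i), a tree isomorphism induces a bijection of basis states that preserves Eq. (2) and the initial state. Supplementary Lemma 1 gives the claim.

For (ii), set $\lambda_{d,0}=1$ and set the remaining couplings to zero. With $\xi_d=z-b_{d,0}$, Eq. (4) becomes
$$
y_v=\phi(v)+\sum_{w\text{ child of }v}\frac1{\xi_{d+1}-y_w}\ \in\ \mathbb Q(\xi_{d+1},\dots,\xi_h). \tag{S3}
$$
We claim that, at each depth, this rational function determines the subtree at $v$. At depth $h$ it is just the label. At a smaller depth, Eq. (S3) is a partial fraction expansion in $\xi_{d+1}$ over the field $\mathbb Q(\xi_{d+2},\dots,\xi_h)$. Its constant term is $\phi(v)$, its poles are the distinct $y_w$, and its residues are their multiplicities. Uniqueness of the expansion proves the claim by induction.

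Suppose that $f_{\boldsymbol\theta}(G)=f_{\boldsymbol\theta}(G')$ for all detunings and times. Write $a_G(t)=\langle o|e^{-\mathrm itH(G)}|o\rangle$. Adding $\alpha$ to every detuning, including $b_*$, multiplies this amplitude by $e^{-\mathrm i\alpha t}$. Hence
$$
\operatorname{Re}\big[e^{-\mathrm i\alpha t}(a_G(t)-a_{G'}(t))\big]=0
$$
for all real $\alpha$. This gives $a_G(t)=a_{G'}(t)$ for $t\ne0$. For $\operatorname{Im}z>0$,
$$
\langle o|(z-H(G))^{-1}|o\rangle=-\mathrm i\int_0^\infty e^{\mathrm izt}a_G(t)\,dt.
$$
By Eq. (S2) and $m_0(y)=1/(\xi_0-y)$, the two functions $y_{\rm root}$ agree for all $(\xi_1,\dots,\xi_h)\in(\mathrm i+\mathbb R)^h$. They are therefore equal as rational functions. The claim gives $T(G)\cong T(G')$, so $G\sim_LG'$.

The same argument applies to tuple features. Switching off $\lambda_{1,0}$ isolates the subtree at $|x,(0,0)\rangle$. By the factorisation in Eq. (S1), the resolvent at this state is $1/(\xi_1-y_x)$, and it determines $T_L(x)$.

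For each inequivalent pair, the output difference is thus a nonzero real-analytic function. This holds both on the slice with fixed couplings and on the full parameter space. Its zero set is closed and has measure zero. There are finitely many pairs for each $N$, and countably many in total, which proves (ii).

Part (iii) follows from Supplementary Lemma 3 for the set rule. For the other rules, each round before stabilisation increases the number of classes among the $2N^j$ tuples. ∎

## Supplementary Note 2: Proof of the constant output gap (Theorem 2)

We show that the network simulates any integer-valued message-passing network on $T(G)$. Random message tables then separate the colours.

Let $R\ge1$ and $K>\Phi+N^jR$ be integers, and put $\mathcal I=\{0,\dots,K-1\}$. Given tables $r_1,\dots,r_h:\mathcal I\to\{1,\dots,R\}$, define for $v$ at depth $d$
$$
\nu_v=\phi(v)+\sum_{w\text{ child of }v}r_{d+1}(\nu_w). \tag{S4}
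$$
Every vertex has at most $\max(N^j,jN)=N^j$ children, so $\nu_v\in\mathcal I$. Also $K\ge10$, since $\Phi\ge9$.

**Theorem 2 (formal).** *Let $0<\varepsilon<1$.*

*(i) For any such tables and any $q:\mathcal I\to[-1,1]$, there are parameters for which every $N$-node graph satisfies*
$$
|f_{\boldsymbol\theta}(G)-q(\nu_{\rm root}(G))|\le\varepsilon,\qquad
t\|H(G)\|\le K^{16L+26}/\varepsilon^2 .
$$

*(ii) Let $R\ge h(njN^j)^2/\varepsilon$, and draw all entries of $r_1,\dots,r_h$ independently and uniformly. For any $n$ graphs on $N$ nodes, with probability at least $1-\varepsilon$, all $\sim_L$-inequivalent pairs among them have different values of $\nu_{\rm root}$.*

The statements in the main text follow by taking the smallest permitted $R$ and $K$. To fit targets, choose tables for which (ii) succeeds and let $q$ assign the targets. For the graph-independent statement, take $n=2$ and draw the entries of $q$ independently and uniformly from $\{-1,1\}$.

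*Proof. Programming the messages.* Put $r_0=2\pi-\arccos q$. Then $\cos r_0=q$, and each of $r_0,\dots,r_h$ takes values in $[1,K]$. We work at $z=0$ and set
$$
\eta=\frac1{8K^2},\qquad b_{d,k}=-k-\eta,\qquad \lambda_{d,k}^2=\eta\rho_{d,k},
$$
with $\rho_{d,k}$ to be chosen. For $y\in\mathcal I$,
$$
m_d(y)=\rho_{d,y}+\sum_{k\ne y}\frac{\eta}{k-y+\eta}\,\rho_{d,k}=:\big((I+E)\rho_d\big)_y .
$$
The entries of $E$ have modulus at most $2\eta$, so its maximum absolute row sum is at most $1/(4K)$. Define $\rho_d=(I+E)^{-1}r_d$. The Neumann series gives
$$
\|\rho_d-r_d\|_\infty\le\frac K{4K-1}\le\frac12 .
$$
Thus $0<\rho_{d,k}\le2K$, and the couplings can be taken real.

Now $m_d=r_d$ on $\mathcal I$. Induction from the leaves gives $y_v=\nu_v$ exactly. Every pivot equals $k-\nu_v+\eta$ for some $k\in\mathcal I$, so it has modulus at least $\eta$.

*Bounding the inverse.* The rows of $Z$ have disjoint supports. Each has at most $N^jK\le K^2$ nonzero entries, of modulus at most $\sqrt{2K/\eta}=4K^{3/2}$. Hence $\|Z\|\le4K^{5/2}\le K^4/2$. Since $Z^{h+1}=0$, we obtain $\|(I-Z)^{-1}\|\le K^{4h}$. Also $\|D^{-1}\|\le8K^2\le K^3$. Equation (S1) gives
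$$
\|H'^{-1}\|\le\Gamma:=K^{8h+3},\qquad
\mu:=-u^\top H'^{-1}u=r_0(\nu_{\rm root})\in[\pi,2\pi].
$$
Moreover, $\|u\|^2\le2K^2\eta\le1$.

*Reading the root.* Set $b_*=0$ and multiply the couplings $\lambda_{0,k}$ by $\delta=\varepsilon/(9\Gamma)$. This leaves $H'$ unchanged. We keep the notation $u,\mu$ for the unscaled quantities. The vector $\psi=|o\rangle-\delta H'^{-1}u$ satisfies
$$
H\psi=\delta^2\mu|o\rangle,\qquad \|\psi-|o\rangle\|\le\delta\Gamma .
$$
Therefore $\|(H-\delta^2\mu)\psi\|\le2\pi\delta^3\Gamma$. At time $t=\delta^{-2}$, Duhamel's formula gives $\|e^{-\mathrm itH}\psi-e^{-\mathrm i\mu}\psi\|\le2\pi\delta\Gamma$. It follows that
$$
\big|\langle o|e^{-\mathrm itH}|o\rangle-e^{-\mathrm i\mu}\big|\le(2\pi+2)\delta\Gamma\le\varepsilon .
$$
Taking real parts proves the approximation.

The diagonal entries of $H$ have modulus at most $K$. Each row has at most $K^2+1$ other nonzero entries, of modulus at most $1/2$. Hence $\|H\|\le K^2$, and
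$$
t\|H\|\le81\Gamma^2K^2/\varepsilon^2\le K^{16h+10}/\varepsilon^2 .
$$
Since $h=L+1$, this proves (i).

*Random tables.* A subtree at a given positive depth is determined by its graph, tuple and incoming tag. Each depth therefore has at most $M=njN^j$ isomorphism types. At depth $h$, the value $\nu_v=\phi(v)$ separates these types.

Reveal the tables in the order $r_h,\dots,r_1$. Suppose that $\nu$ separates the types at depth $d\ge1$. This event depends only on $r_{d+1},\dots,r_h$. Two non-isomorphic subtrees at depth $d-1$ then differ in their root label or in the multiplicity of some child value. By Eq. (S4), the difference of their values is a nonzero affine function of the entries of $r_d$. It vanishes with probability at most $1/R$. A union bound over pairs and depths bounds the total failure probability by $hM^2/R\le\varepsilon$. ∎

## Supplementary Note 3: Proof of the particle threshold (Theorem 3 and Corollary 1)

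We show that $p$ particles can count only patterns that can be scanned $p$ vertices at a time. We then construct a pattern that needs $p_*$ vertices at a time, and two graphs whose counts of it differ in a way that $L$ rounds detect.

A *path decomposition* of a graph is a sequence of vertex sets, called bags. Every edge lies in a bag, and the bags containing any given vertex form a nonempty interval. Let $\operatorname{bag}(Y)$ be the minimum, over such decompositions of $Y$, of the largest bag size. This is the pathwidth plus one. Write $\hom(Y,G)$ for the number of homomorphisms from $Y$ to $G$.

The first lemma adapts the calculus of [13] to Definition 3.

**Supplementary Lemma 4 (Words count homomorphisms).** *Let $W$ be a product of elementary operators on $p$ particles. Either $W|\bot^p\rangle$ vanishes for every graph, or it has the following form. There are a set $P$ of particles and a graph $Y_W$, both independent of $G$, with one vertex pinned by each particle in $P$. The amplitude $\langle x|W|\bot^p\rangle$ vanishes unless exactly the particles in $P$ are placed. In that case it counts the homomorphisms $Y_W\to G$ that send pin $r$ to $x_r$ for each $r\in P$. The graph $Y_W$ has a path decomposition with bags of size at most $p$ and all pins in the last bag.*

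*Proof.* Start from the empty graph and apply the factors in turn.

- $J_r$ adds an isolated vertex pinned by $r$. Append a bag consisting of the current pinned vertices.
- $J_r^\dagger$ sums over $x_r$, which removes pin $r$.
- A swap renames two pins.
- $A_{rs}$ adds an edge between two pinned vertices.
- $\Delta_{rs}$ identifies two pinned vertices. Both lie in the last bag, so their intervals merge into an interval.

Applying $J_r$ to a placed particle gives zero, as does applying $J_r^\dagger$, $A_{rs}$ or $\Delta_{rs}$ to a parked one. Creating a loop also gives zero. Parallel edges can be merged. ∎

**Supplementary Lemma 5 (Indistinguishability).** *Let $G,G'$ have $N$ nodes. If $\hom(Y,G)=\hom(Y,G')$ whenever $\operatorname{bag}(Y)\le p$, every equivariant $p$-particle circuit has the same output on both. If equality holds whenever $\operatorname{bag}(Y)\le2p$, the multisets of final rows also agree.*

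*Proof.* Interpolate $s\mapsto e^{\mathrm is}$ on the union of the spectra of $P_a(G)$ and $P_a(G')$. This expresses the gate $e^{\mathrm iP_a}$ as one polynomial in $P_a$, valid for both graphs. The unnormalised output and the squared norm of the initial state are then fixed linear combinations of numbers $\langle\bot^p|W|\bot^p\rangle$. These agree by Supplementary Lemma 4.

For the second claim, fix the set $P$ of placed particles. The real and imaginary parts of the coordinates of $\psi_x$ are linear combinations of amplitudes $\langle x|W|\bot^p\rangle$, with the same coefficients for both graphs. Each moment of the multiset $\{\!\!\{\psi_x:x\in[N]^P\}\!\!\}$ is therefore a combination of sums
$$
\sum_{x\in[N]^P}\ \prod_{a=1}^m\langle x|W_a|\bot^p\rangle .
$$
Such a sum either vanishes identically or equals $\hom(Y,G)$, where $Y$ is obtained by gluing the $Y_{W_a}$ along equally named pins. Concatenate their path decompositions and add the at most $p$ pinned vertices to every bag. This shows $\operatorname{bag}(Y)\le2p$. All moments thus agree, and a finite multiset in a real vector space is determined by its moments. ∎

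We now define the pattern $F$. Put $\beta=2(j+L)+1$ and begin with a $j$-clique $S_0$ of generation $0$. For each clique $S$ of generation less than $L$ and each $u\in S$, add $\beta$ new vertices $w$ adjacent to all of $S\setminus\{u\}$. The cliques $(S\setminus\{u\})\cup\{w\}$ are the *children* of $S$ and belong to the next generation. The resulting graph $F$ is connected.

**Supplementary Lemma 6 (Width of the pattern).** $\operatorname{bag}(F)\ge p_*$.

*Proof.* Take a path decomposition of $F$. We may assume that all bags have size at most $j+L$. Let $I(v)$ be the interval of bags containing $v$. For a clique $Y$, put $I(Y)=\bigcap_{v\in Y}I(v)$. This is nonempty, since pairwise intersecting intervals have a common point. That settles $L=0$, so assume $L\ge1$.

For a clique $S$ of positive generation with new vertex $w$, define
$$
C(S)=\{w\}\cup\bigcup\{C(S'):S'\text{ is a child of }S\text{ containing }w\}.
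$$
By induction, $C(S)$ induces a connected subgraph. Different children of one clique give disjoint sets.

Let $S$ have generation less than $L$, let $u\in S$, and put $Y=S\setminus\{u\}$. We claim that some child $S'=Y\cup\{w\}$ satisfies
$$
I(v)\subseteq I(Y)\quad\text{for all }v\in C(S'). \tag{S5}
$$
For each of the $\beta$ candidates, $\bigcup_{v\in C(S')}I(v)$ is an interval meeting $I(Y)$. If it is not contained in $I(Y)$, then $C(S')$ meets one of the two end bags of $I(Y)$. These bags contain at most $2(j+L)<\beta$ vertices in total. Since the sets $C(S')$ are disjoint, the claim follows.

Choose $u_0\in S_0$ and apply the claim to $Y_0=S_0\setminus\{u_0\}$, obtaining $S_1=Y_0\cup\{w_1\}$. For $1\le\ell<L$, choose $u_\ell\in S_\ell\setminus\{w_\ell\}$ and apply it to $Y_\ell=S_\ell\setminus\{u_\ell\}$, obtaining $S_{\ell+1}=Y_\ell\cup\{w_{\ell+1}\}$.

Then $w_L\in C(S_\ell)$ for all $1\le\ell\le L$. By Eq. (S5), a bag containing $w_L$ contains all of $Y_0,\dots,Y_{L-1}$. In particular, it contains the $j-1+L$ vertices of $Y_0\cup\{w_1,\dots,w_L\}$. This proves the case $j=2$.

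The interval $I(S_0)$ is already the intersection of at most two of its defining intervals. If $j\ge3$, we can therefore choose $u_0$ with $I(Y_0)=I(S_0)$. The same bag then also contains $u_0$. ∎

We use the parity graphs over $F$ in the form given by Roberson [14]. Fix a vertex $v_0$ of $F$, and let $E(v)$ be the set of edges at $v$. For $e\in\{0,1\}$, the graph $G_e$ has vertices
$$
(v,\sigma),\qquad v\in V(F),\quad \sigma\in\mathbb F_2^{E(v)},\quad \sum_{a\in E(v)}\sigma_a=e\,[v=v_0].
$$
Vertices $(v,\sigma)$ and $(v',\sigma')$ are adjacent when $vv'$ is an edge of $F$ and $\sigma_{vv'}=\sigma'_{vv'}$. Since $F$ has no isolated vertex, $G_0$ and $G_1$ have the same order.

The following properties are known [14, 15], and we include a direct proof. It uses the characterisation of pathwidth by graph searching [19] in this form:

> If $\operatorname{bag}(F)>p$, then for any vertex sets $Z_1,\dots,Z_m$ of size at most $p$, there are vertices $v_a\notin Z_a$ such that each $v_a$ with $a<m$ is joined to $v_{a+1}$ by a path avoiding $Z_a\cap Z_{a+1}$.

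**Supplementary Lemma 7 (Parity graphs).** *For every graph $Y$, $\hom(Y,G_0)\ge\hom(Y,G_1)$. The inequality is strict for $Y=F$. It is an equality if $\operatorname{bag}(Y)<\operatorname{bag}(F)$.*

*Proof.* Every homomorphism $Y\to G_e$ projects to a homomorphism $\chi:Y\to F$. The lifts of a fixed $\chi$ are the solutions of a linear system over $\mathbb F_2$. The two systems have the same matrix, and the system for $G_0$ is homogeneous. Hence $\chi$ has either no lifts to $G_1$ or as many as it has to $G_0$.

The identity map of $F$ has no lift to $G_1$. Summing its parity equations counts every edge twice and gives $0=1$. This proves the first two claims.

For the last claim, let $B_1,\dots,B_m$ be a path decomposition of $Y$ with bags smaller than $\operatorname{bag}(F)$. Apply the searching theorem to $Z_a=\chi(B_a)$. Join $v_0$ to $v_1$ by any path, and continue along the paths supplied by the theorem. Let $\sigma^a\in\mathbb F_2^{E(F)}$ count, modulo $2$, the edges traversed up to $v_a$. Its parity at a vertex $v$ is $[v=v_0]+[v=v_a]$.

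For $y\in B_a$, set
$$
y\longmapsto\big(\chi(y),\ \sigma^a|_{E(\chi(y))}\big).
$$
This is a vertex of $G_1$, because $\chi(y)\ne v_a$. If $y\in B_a\cap B_{a+1}$, the path from $v_a$ to $v_{a+1}$ avoids $\chi(y)$, so both bags give the same value. Every edge of $Y$ lies in a bag, so the map is a homomorphism. Thus every $\chi$ lifts to $G_1$, and the counts agree. ∎

*Proof of Theorem 3.* Supplementary Lemmas 5–7 give both indistinguishability claims for $G_0$ and $G_1$. It remains to separate these graphs in $L$ rounds.

Let $g_0(x)$ be $1$ if the entries of $x\in[N]^j$ form a $j$-clique, and $0$ otherwise. Define
$$
g_{\ell+1}(x)=g_0(x)\Big(\sum_{i=1}^j\sum_{w\in[N]}g_\ell(x[i\to w])\Big)^{j\beta}. \tag{S6}
$$
By induction, $g_\ell(x)$ is determined by $c^\ell(x)$ under the tuple rule. The same holds under the set rule. There, the terms with $w=x_i$ contribute $jg_\ell(x)$, the terms with a repeated entry vanish, and the remaining terms are the allowed moves. Under either rule, $\sum_xg_L(x)$ is therefore an invariant of $\sim_L$.

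Each $g_\ell$ is a nonnegative integer combination of pinned homomorphism counts. Summing over $w$ frees the vertex at pin $i$ and places that pin on a new isolated vertex. Multiplication glues patterns along their pins, and the factor $g_0$ makes the pins a clique. Expanding Eq. (S6) gives
$$
\sum_xg_L(x)=\sum_Yn_Y\hom(Y,G),
$$
with integers $n_Y\ge0$ independent of $G$. Choosing each slot $i$ exactly $\beta$ times in every power produces $F$, so $n_F>0$.

By Supplementary Lemma 7, every term is at least as large on $G_0$ as on $G_1$, and the term for $F$ is strictly larger. Hence $G_0\not\sim_LG_1$ under both rules.

Finally, add equally many isolated vertices to both graphs. This leaves $\sum_xg_L(x)$ unchanged, as well as the counts of connected patterns with an edge. Homomorphism counts multiply over the components of a pattern, so all the required equalities persist. The theorem therefore holds for every sufficiently large $N$. ∎

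*Proof of Corollary 1.* Put $p=3c+2r$, and take the graphs of Theorem 3 with $L=p$, so that $p<p_*$. By Supplementary Lemmas 4, 6 and 7, they agree on all $p$-particle amplitudes $\langle\bot^p|W|\bot^p\rangle$. We express the output through these amplitudes.

For fixed $c$ and large $N$, an irreducible representation of $S_N$ of dimension at most $N^c$ has a Young diagram whose first row or first column has length at least $N-c$ [20]. By Young's rule, it occurs in $(\mathbb C^N)^{\otimes c}$, possibly after tensoring with the sign representation. The state space thus embeds isometrically and equivariantly in
$$
(\mathbb C^N)^{\otimes c}\otimes\mathcal E,\qquad \mathcal E=\mathcal E_+\oplus\mathcal E_-,
$$
where $S_N$ acts trivially on $\mathcal E_+$ and by the sign on $\mathcal E_-$. Extend the density matrix, generators and observable by zero. This does not change the output.

Each of these operators has a unique expansion
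$$
\sum_{x,y\in[N]^c}\ \sum_{|M|\le r}\Big(\prod_{ab\in M}A_{ab}\Big)\,|x\rangle\langle y|\otimes C(x,y,M),
$$
where $M$ ranges over sets of node pairs and $A$ is the adjacency matrix. Equivariance says that relabelling $(x,y,M)$ conjugates $C$ by the action on $\mathcal E$. For $N\ge2c+2r+2$, some transposition fixes $(x,y,M)$. Hence $C(x,y,M)$ commutes with that action, and $C$ is constant on orbits.

The sum over one orbit is implemented by an admissible operator with at most $c+2r$ extra particles, up to a constant factor. Starting from $|y\rangle$, inject particles for $x$ and for the endpoints of the pairs in $M$. Project onto the equality pattern of the orbit and onto the required adjacencies. Then swap $x$ into the first $c$ registers and apply $J^\dagger$ to each extra particle.

As in Supplementary Lemma 5, each gate equals one polynomial in its generator on both graphs. The output is therefore the trace, over $(\mathbb C^N)^{\otimes c}\otimes\mathcal E$, of one admissible operator. The trace over $(\mathbb C^N)^{\otimes c}$ is an expectation in the vector $\sum_x|x\rangle|x\rangle$. Injections and equality projectors create this vector with $c$ further particles. The output is thus a fixed linear combination of amplitudes $\langle\bot^p|W|\bot^p\rangle$, and it agrees on the two graphs. ∎
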